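# The Approximation Threshold of k-Containment for Product Families of Bounded Helly Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the k-containment problem, a point set has to be covered by homothetic copies of convex containers $C_1,\dots,C_k$ such that the largest dilatation factor is as small as possible. We fix $k\ge2$ and let each $C_i$ range over a family that is closed under Cartesian products and dilatations, so the dimension is unbounded and the containers may differ. To every family we attach a geometric function $\delta_i(\alpha)$ and prove that approximation within a factor $\alpha$ is NP-hard if $\sum_i\delta_i(\alpha)>1$. If $\sum_i\delta_i(\alpha)\le1$, the families have bounded Helly number, and radii can be compared efficiently, then linear programming attains the factor $\alpha$ in polynomial time. Unless P = NP, this determines the best approximation factor for all such families. For two products of ellipses it is $2/\sqrt3$, and for two products of triangles it is $3/2$. Among product families, only the case of two parallelotopes admits an approximation scheme.

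**Keywords:** approximation algorithms, containment, k-center, diameter partition, Helly number, geometric inequalities, hardness of approximation, promise constraint satisfaction.

## 1 Introduction

This paper is concerned with the way in which the shapes of the containers govern the complexity of the k-containment problem. Given a finite set $P\subset\mathbb R^n$ and convex bodies $C_1,\dots,C_k$, one seeks the least $\rho$ such that translates of $\rho C_1,\dots,\rho C_k$ cover $P$. Brandenberg and Roth [11] studied the problem in this generality, motivated by clustering, facility location and shape fitting.

For fixed $k$ and unbounded dimension, several particular shapes are understood. Megiddo [17] showed that covering by two cubes is easy, while covering by three cubes or by two balls is NP-hard. For balls, core-sets yield an approximation scheme [4], but general containers have no dimension-independent core-sets [9]. For two arbitrary containers, the diameter partitioning method of [11] solves a 2-SAT instance built from the radii of point pairs. It is exact for parallelotopes. Otherwise its guarantee comes from inequalities of Jung type (see also [10]). This leaves open for which shapes these guarantees are best possible, and what should replace them when they are not.

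We answer this question for every fixed $k\ge2$ and all families that share two features of parallelotopes: they are closed under products and dilatations, and their Helly number is bounded. A typical example is the family generated by one arbitrary rational polytope. Product containers occur when each data point consists of many low-dimensional measurements and a cluster has to be tight in every one of them.

The answer depends on one quantity per family. Take a random translate of a container, always containing the origin, and collect the points covered with probability at least $\tau$. Roughly speaking, $\delta(\alpha)$ is the largest $\tau$ for which this set can have radius above $\alpha$. Under mild conventions on the input, and unless P = NP, the factor $\alpha$ is attainable in polynomial time exactly when
$$\delta_1(\alpha)+\dots+\delta_k(\alpha)\le1 .$$
The lower bound needs no assumption on Helly numbers. Its instances use $k$ different containers, so it is not claimed for the k-center problem with identical containers.

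Our algorithm combines the reference points of [11] with the threshold rounding used for promise constraint satisfaction in [3], [7]. Those papers also contain hardness results for symmetric Boolean constraints, but the constraints produced by a general container have no symmetry. The closest classification without symmetry known to us is that of Brakensiek, Guruswami and Sandeep [8]. It concerns Boolean variables and assumes the Rich 2-to-1 Conjecture with perfect completeness. Like them we use sharp thresholds, but our reduction starts from ordinary Label Cover in the layered form of [12]. Equivariant topology has been applied to promise problems in [15] and elsewhere.

The hardness of finding large independent sets in 3-colorable graphs was recently established in [18]. As far as we know, that work is the origin of the strategy of adding circle-valued phases along the layers and analyzing them by Austin's junta theorem [2] and a Ramsey argument. We claim no priority for this strategy, and we prove the version needed here in full (Sect. 4.3).

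Section 2 contains the definitions and the main theorem. The algorithm is given in Sect. 3 and the lower bound in Sect. 4. In Sect. 5 we evaluate the threshold for particular shapes.

## 2 Problem Formulation

A *container* is a compact convex set $C\subset\mathbb R^n$ with $0\in\operatorname{int}C$. For a finite set $S$, the *radius* $R(S,C)$ is the least $\rho\ge0$ such that a translate of $\rho C$ contains $S$. We write $[h]=\{1,\dots,h\}$, and parts of partitions may be empty. Fix $k\ge2$ and nonempty families $\mathcal C_1,\dots,\mathcal C_k$ of containers.

**k-CONTAINMENT FOR** $(\mathcal C_1,\dots,\mathcal C_k)$

*Input:* $n\in\mathbb N$, a finite set $P\subset\mathbb Q^n$, and $n$-dimensional containers $C_i\in\mathcal C_i$.

*Task:* Find a partition $P_1,\dots,P_k$ of $P$ minimizing $\max_iR(P_i,C_i)$.

The optimal value is denoted by $R(P,C_1,\dots,C_k)$.

A *product family* is a family closed under Cartesian products and positive rational dilatations. If $S'$ and $S''$ are the projections of $S$ to the two factors, then
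$$R(S,C'\times C'')=\max\{R(S',C'),R(S'',C'')\}.\tag{1}$$
A family has *Helly number at most* $h$ if, for each of its members $C$, every finite set has a subset of at most $h$ points with the same radius. By Helly's theorem and (1), products of containers of dimension at most $d$ have Helly number at most $d+1$. So do their invertible linear images.

We assume that encodings of products and rational dilatates can be written down in polynomial time. We say that *radii are comparable* if inequalities $R(S,C)\le R(S',C')$ can be decided in polynomial time. This holds for rational polytopes given by inequalities, by linear programming. It also holds for explicitly given products of rational ellipsoids, whose squared radii are rational values of convex quadratic programs.

A *complex* $\Delta$ on a nonempty finite set $S$ is a family of subsets, called *faces*, that contains $\emptyset$ and is closed under taking subsets. Its *depth* is
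$$\tau(\Delta)=\max_{\sigma}\ \min_{s\in S}\Pr(s\in\sigma)=\min_w\ \max_{T\in\Delta}w(T).\tag{2}$$
Here $\sigma$ ranges over random faces and $w$ over probability vectors on $S$. The two expressions agree by the minimax theorem.

**Definition 1.** *For a container $C$ and a finite set $S$, let $\Delta(S,C)=\{T\subset S: R(T\cup\{0\},C)\le1\}$. The* depth profile *of a family $\mathcal C$ is*
$$\delta_{\mathcal C}(\alpha)=\sup\{\tau(\Delta(S,C)) : C\in\mathcal C,\ S\text{ finite},\ R(S,C)>\alpha\},\qquad\alpha\ge1 .$$

**Theorem 1.** *Fix $k\ge2$, families $\mathcal C_1,\dots,\mathcal C_k$, and $\alpha\ge1$.*

*a) Suppose the families have bounded Helly number and radii are comparable. If $\sum_i\delta_{\mathcal C_i}(\alpha)\le1$, then k-containment has a deterministic polynomial-time $\alpha$-approximation algorithm.*

*b) Suppose the families are product families. If $\sum_i\delta_{\mathcal C_i}(\alpha)>1$, then it is NP-hard to distinguish $R(P,C_1,\dots,C_k)\le1$ from $R(P,C_1,\dots,C_k)>\alpha$.*

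We first collect some properties of the profile.

**Lemma 1.**

*a) $\delta_{\mathcal C}(\alpha)\le1/\alpha$ for all $\alpha\ge1$, and $\delta_{\mathcal C}(\alpha)\ge1/2$ for $\alpha<2$.*

*b) If $\mathcal C$ has Helly number at most $h$, then $\delta_{\mathcal C}(\alpha)$ is rational and at most $1-1/h$.*

*c) Closing $\mathcal C$ under products and invertible linear maps does not change its profile.*

*Proof.* a) Let $\sigma$ be a random face attaining $\tau=\tau(\Delta(S,C))$, and choose $c_\sigma$ with $\sigma\cup\{0\}\subset c_\sigma+C$. By averaging, $\mathbb Ec_\sigma+C$ contains $0$ and all points $\Pr(s\in\sigma)\,s$. Hence it contains $\tau S$, and $\tau R(S,C)\le1$. For the second claim, choose $x$ with $R(\{0,x\},C)=1$. Then $\{x,-x\}$ has radius 2, and both singletons are faces.

b) Passing to a nonempty subset of $S$ does not decrease the depth, so we may assume $|S|\le h$. Only finitely many complexes remain, each of rational depth. Since $S$ is not a face, uniform weights in (2) give the bound.

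c) Invariance under linear maps is clear. If $R(S,C'\times C'')>\alpha$, then one projection of $S$ has radius above $\alpha$ by (1). Faces project to faces, so its depth is at least that of $S$. ∎

The profiles are nonincreasing. If their sum exceeds 1 at $\alpha$, the same witnesses show that it does so slightly beyond $\alpha$. By Lemma 1a), the *threshold*
$$\alpha^*=\min\Big\{\alpha\ge1:\sum_i\delta_{\mathcal C_i}(\alpha)\le1\Big\}$$
therefore exists. Under the assumptions of both parts of Theorem 1, the factor $\alpha^*$ is attained in polynomial time and every smaller factor is NP-hard.

## 3 A Linear Relaxation

In this section we prove Theorem 1a). Let $h$ bound the Helly numbers, and put $\delta_i=\delta_{\mathcal C_i}(\alpha)$ and $\delta=(\delta_1,\dots,\delta_k)$. By Lemma 1b), the $\delta_i$ are rational constants smaller than 1.

We may assume $m=|P|>k$, so that the optimum is positive. Let $\mathcal R$ be the list of all radii $R(S,C_i)$ with $S\subset P$ and $|S|\le h$. The algorithm uses its entries only in comparisons.

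**Algorithm 1**

For all $\rho,\rho'\in\mathcal R$ and all reference points $z_1,\dots,z_k\in P$, perform the following steps. Discard the choice if a step is impossible.

1. For each $i$ and each $S\subset P$ with $|S|\le h$ and $R(S,C_i)>\rho'$, find a probability vector $w^{i,S}$ on $S$ such that $w^{i,S}(T)\le\delta_i$ for all $T\subset S$ with $R(T\cup\{z_i\},C_i)\le\rho$.
2. Let $\mathcal L$ be the polytope of all $\lambda\ge0$ satisfying
$$\sum_i\lambda_{ip}=1\quad(p\in P),\qquad\sum_{p\in S}w^{i,S}_p\lambda_{ip}\le\delta_i\quad((i,S)\text{ as in Step 1}).$$
3. Find $\lambda\in\mathcal L$ such that $\lambda_p:=(\lambda_{1p},\dots,\lambda_{kp})\ne\delta$ for every $p\in P$.
4. Assign each $p$ to a part $P_i$ with $\lambda_{ip}>\delta_i$.

Return the best partition found.

*Proof of Theorem 1a).* There are polynomially many choices, and Step 1 solves linear programs of constant size.

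For Step 3, write $P=\{p_1,\dots,p_m\}$. For each $j$, maximize and minimize the coordinates of $\lambda_{p_j}$ over $\mathcal L$. This either yields $\lambda^j\in\mathcal L$ with $\lambda^j_{p_j}\ne\delta$ or shows that the step is impossible. Now consider the convex combinations
$$\lambda(x)=\sum_jx^j\lambda^j\Big/\sum_jx^j,\qquad x>0 .$$
For each $p$, the equation $\lambda(x)_p=\delta$ says that a nonzero vector polynomial of degree at most $m$ vanishes at $x$. Hence some $x\in[m^2+1]$ works for all $p$.

Step 4 is always possible. Indeed, $\lambda_p\le\delta$ together with $\sum_i\lambda_{ip}=1\ge\sum_i\delta_i$ would force $\lambda_p=\delta$.

If $(i,S)$ is a pair from Step 1, then $S\not\subset P_i$, since otherwise its constraint in Step 2 would be violated. By the bound on the Helly number, $R(P_i,C_i)\le\rho'$ for all $i$.

It remains to exhibit a choice that is not discarded. Let $P_1^*,\dots,P_k^*$ be an optimal partition and $\rho\in\mathcal R$ its value. Let $\rho'$ be the largest entry of $\mathcal R$ not exceeding $\alpha\rho$. Take $z_i\in P_i^*$, or any point of $P$ if that part is empty. Every pair in Step 1 satisfies $R((S-z_i)/\rho,C_i)>\alpha$, so the weights exist by Definition 1 and (2). The incidence vector of the optimal partition lies in $\mathcal L$. Its components $\lambda_p$ are unit vectors and thus differ from $\delta$. Hence all steps succeed. ∎

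*Remark 1.* For two parallelotopes one has $h=2$ and $\delta=(\frac12,\frac12)$. With uniform weights the constraints read $\lambda_{ip}+\lambda_{iq}\le1$, which is the linear form of the 2-SAT instance in [11].

## 4 Generalized Coloring with a Promise

The lower bound rests on a promise version of the generalized k-coloring problem of [11]. Fix complexes $\Delta_i$ on $[h_i]$ for $i\in[k]$. An instance consists of a finite set $V$ and sets of tuples $E_i\subset V^{h_i}$.

**Definition 2.** *A partition $V_1,\dots,V_k$ of $V$ is* strong *if $\{l:v_l\in V_i\}\in\Delta_i$ for all $i$ and all $(v_1,\dots,v_{h_i})\in E_i$. It is* weak *if, for every $i$, no tuple of $E_i$ has all its entries in $V_i$.*

**Theorem 2.** *If $\sum_i\tau(\Delta_i)>1$, there is a polynomial-time reduction from 3-SAT that maps satisfiable formulas to instances with a strong partition, and unsatisfiable formulas to instances without a weak partition.*

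The proof has three steps. Section 4.2 shows that the assumption on the depths excludes certain cyclically symmetric set families. Section 4.3 shows that a highly unsatisfiable Label Cover instance forces approximate cyclic symmetry somewhere. Section 4.4 combines the two.

### 4.1 Tools

Besides Ramsey's theorem, we use four published results.

**Label Cover** [1], [19]. An instance is a bipartite multigraph with finite alphabets $\Sigma,\Sigma'$ and a map $\pi_e:\Sigma\to\Sigma'$ for each edge $e=(u,v)$. A labeling satisfies $e$ if $\pi_e$ sends the label of $u$ to that of $v$. The *value* is the largest fraction of edges satisfied by one labeling. For every $\eta>0$ there are fixed alphabets and a polynomial-time reduction from 3-SAT giving value 1 for satisfiable formulas and value at most $\eta$ otherwise.

**Influences** [6]. Let $f$ be a $\{0,1\}$-valued function of $n$ independent, finitely valued random variables, with mean $\varphi$. The influence of a variable is the probability, over the other variables, that $f$ is not constant in it. Some variable has influence at least $c\,\varphi(1-\varphi)(\log n)/n$, where $c>0$ is an absolute constant.

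**Juntas** [2]. For all $\Lambda,\gamma>0$ there is $D_0$, independent of $n$, with the following property. Every function $[0,1]^n\to\mathbb R$ that is $\Lambda$-Lipschitz for the maximum norm is within $L_1$-distance $\gamma$ of a function of at most $D_0$ coordinates.

**Dold's theorem** [13], [16, Ch. 6]. Let $M$ be prime. The join of $s$ copies of $\mathbb Z_M$ admits no continuous equivariant map to a sphere of dimension at most $s-2$ with a free orthogonal $\mathbb Z_M$-action.

### 4.2 Families on a Cycle

An *up-family* is a family of subsets that is closed under taking supersets.

**Lemma 2.** *Suppose $\sum_i\tau(\Delta_i)>1$. There are an integer $L\ge1$ and a prime $M$ such that, with $N=M(L+1)$, no up-families $\mathcal G_1,\dots,\mathcal G_k$ on $\mathbb Z_N$ have all of the following properties.*

*(G0) Each $\mathcal G_i$ is invariant under the shift by $L+1$.*

*(G1) If $B_1\cup\dots\cup B_k=\mathbb Z_N$, then $B_i\in\mathcal G_i$ for some $i$.*

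*(G2) For no $i$ are there $B^1,\dots,B^{h_i}\in\mathcal G_i$ such that $\{l:B^l\cap\{x,x+1\}\ne\emptyset\}\in\Delta_i$ for all $x\in\mathbb Z_N$.*

*Proof.* Put $\tau_i=\tau(\Delta_i)$ and $p_i=\tau_i/\sum_{i'}\tau_{i'}$. Choose $\varepsilon>0$ such that $p_i+5\varepsilon\le\tau_i$ whenever $p_i>0$, and choose $L$ with $1/(L+1)\le\varepsilon$. The prime $M$ will be large in terms of these data. Suppose the families exist.

Call the elements $j(L+1)$, $j\in\mathbb Z_M$, *posts*. The $L$ elements between posts $j$ and $j+1$ form *gap* $j$. For $y\in\{0,1\}^M$ and $u\in\{0,\dots,L\}^M$, define $B(y,u)\subset\mathbb Z_N$ as follows. It contains post $j$ if and only if $y_j=1$. From gap $j$ it contains

- everything, if $y_j=y_{j+1}=1$;
- nothing, if $y_j=y_{j+1}=0$;
- otherwise, the $u_j$ elements closest to the post that it contains.

This set is increasing in every variable.

*A random cover.* Color the posts independently, using color $i$ with probability $p_i$. Cut each gap independently at one of its $L+1$ cutting positions, chosen uniformly, and give each piece the color of its adjacent post. Color class $i$ is distributed as $B(y,u)$, where all variables are independent, $\Pr(y_j=1)=p_i$, and $u_j$ is uniform.

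By (G1), there is an $i$ for which this class belongs to $\mathcal G_i$ with probability at least $1/k$. Fix this $i$. Property (G2) implies $\emptyset\notin\mathcal G_i$, so $p_i>0$.

*Raising the probability.* We use the sharp threshold argument of Friedgut and Kalai [14]. For $0\le t\le\varepsilon$, let $\mu_t$ be the following product measure. The variable $y_j$ equals 1 with probability $p_i+t$. The variable $u_j$ equals $L$ with probability $1/(L+1)+t$, and is otherwise uniform on $\{0,\dots,L-1\}$.

Let $f$ be the indicator of the event $B(y,u)\in\mathcal G_i$, and let $\varphi(t)$ be its mean under $\mu_t$. Then
$$\varphi'(t)=\sum_j\big(\mathbb E[f\mid y_j=1]-\mathbb E[f\mid y_j=0]\big)+\sum_j\big(\mathbb E[f\mid u_j=L]-\mathbb E[f\mid u_j<L]\big).$$
As $f$ is increasing, each term is at least $1/L$ times the influence of its variable. By (G0), at least $M$ of the $2M$ variables have maximal influence. Therefore
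$$\varphi'(t)\ge\frac{c\log(2M)}{2L}\,\varphi(t)(1-\varphi(t)).$$
Since $\varphi(0)\ge1/k$, a sufficiently large $M$ gives $\varphi(\varepsilon)>1-1/h_i$.

*A coupling.* We construct sets $B^l=B(y^l,u^l)$ for $l\in[h_i]$, such that each pair $(y^l,u^l)$ has law $\mu_\varepsilon$ and the face condition in (G2) always holds. By the union bound, all $B^l$ then belong to $\mathcal G_i$ with positive probability, which is a contradiction.

Let $\sigma_j$, $j\in\mathbb Z_M$, be independent random faces of $\Delta_i$ attaining its depth. For each $l$ and $j$ take three mutually independent bits $y^l_j,a^l_j,b^l_j$. The first has mean $p_i+\varepsilon$, and the other two have mean $1/(L+1)+\varepsilon$. The probability that they are not all zero is at most
$$p_i+5\varepsilon\le\tau_i\le\Pr(l\in\sigma_j).$$
We can therefore couple them with $\sigma_j$, independently for different $j$, so that all three vanish when $l\notin\sigma_j$.

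Let the $\xi_j$ be uniform on $\{0,\dots,L-1\}$, independent of each other and of everything else. Put
$$u^l_j=\begin{cases}L&\text{if }y^l_j=1,\ a^l_{j+1}=1,\\ \xi_j&\text{if }y^l_j=1,\ a^l_{j+1}=0,\\ L&\text{if }y^l_j=0,\ b^l_j=1,\\ L-1-\xi_j&\text{if }y^l_j=0,\ b^l_j=0.\end{cases}$$
Given $y^l$, these variables are independent and have the required distribution. So $(y^l,u^l)$ has law $\mu_\varepsilon$.

Number the elements from post $j$ to post $j+1$ as $0,\dots,L+1$. If $B^l$ meets this stretch, then at least one of the following holds:

- $l\in\sigma_j\cap\sigma_{j+1}$;
- $l\in\sigma_j$, and $B^l$ meets the stretch only within $\{0,\dots,\xi_j\}$;
- $l\in\sigma_{j+1}$, and $B^l$ meets the stretch only within $\{\xi_j+2,\dots,L+1\}$.

Consider a pair $\{x,x+1\}$ in the stretch. The indices of the sets meeting it lie in $\sigma_j$ if $x\le\xi_j$, and in $\sigma_{j+1}$ otherwise. In both cases they form a face. ∎

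### 4.3 Layered Label Cover

We start with a consequence of Ramsey's theorem. Write $I<J$ if $\max I<\min J$.

**Lemma 3.** *For all $s$ and $D$ there is $r$ with the following property. Let sets $A_I$ of size at most $D$ be given for all nonempty $I\subset[r]$ with $|I|\le s$, and suppose that $A_I\cap A_J=\emptyset$ whenever $I<J$. Then there are an $s$-element set $H\subset[r]$ and a map $\kappa:\bigcup_I A_I\to H$ such that $\kappa(b)\in I$ whenever $I\subset H$ and $b\in A_I$.*

*Proof.* Enumerate each $A_I$ as $a_{I,1},a_{I,2},\dots$. Identify each $2s$-element subset of $[r]$ with $[2s]$ in increasing order. Color it by the sizes $|A_I|$ and the truth values of the equations $a_{I,\nu}=a_{J,\nu'}$, where $I$ and $J$ range over its subsets of size between 1 and $s$. The number of colors depends only on $s$ and $D$. For large $r$ there is thus a homogeneous set of size $4s$.

Let $H'$ consist of its first $2s$ elements. For $I,J\subset H'$, the recorded data depend only on the order type of the pair $(I,J)$, as one sees by padding $I\cup J$ with later elements of the homogeneous set. Let $H$ consist of the elements in the odd positions of $H'$.

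Let $b=a_{I,\nu}$ with $I\subset H$. We claim that some $j\in I$ belongs to every $J\subset H$ with $b\in A_J$. This $j$ will be $\kappa(b)$, and on the remaining elements $\kappa$ is arbitrary.

Suppose the claim fails. For $j\in I$ choose $J\subset H$ with $j\notin J$ and $b\in A_J$. Let $I'$ arise from $I$ by replacing $j$ with its successor in $H'$. The pairs $(I,J)$ and $(I',J)$ have the same order type, so $a_{I',\nu}=b=a_{I,\nu}$.

This holds for every $j\in I$. By homogeneity, $a_{I_1,\nu}=a_{I_2,\nu}$ whenever $I_1,I_2\subset H'$ have size $|I|$ and their increasing enumerations differ in one position. A sequence of such moves leads from the first $|I|$ elements of $H'$ to the last $|I|$ elements. This contradicts the disjointness assumption. ∎

Given a Label Cover instance and an integer $r$, a *question of layer* $j\in[r]$ is a tuple
$$q=(v_1,\dots,v_{j-1},u_j,\dots,u_{r-1})$$
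of right vertices $v_x$ and left vertices $u_x$. Its label set is $\Sigma_q=\Sigma_j:=(\Sigma')^{j-1}\times\Sigma^{r-j}$.

A *chain* is a sequence of edges $e_x=(u_x,v_x)$, $x\in[r-1]$. It determines questions $q_1,\dots,q_r$. For $j\le j'$ it also determines the map $\pi_{jj'}:\Sigma_j\to\Sigma_{j'}$ that applies $\pi_{e_x}$ in the coordinates $j\le x<j'$.

Let $\mathbb T=\mathbb R/\mathbb Z$. For the rest of Sect. 4, norms are maximum norms and powers of $\mathbb T$ carry the maximum metric.

**Lemma 4.** *Let $M$ be prime, let $\Lambda\in\mathbb N$, and let $T$ be a permutation of the coordinates of $\mathbb R^{n_0}$ with $T^M=\mathrm{id}$. Put $W=\{w:\sum_{z=0}^{M-1}T^zw=0\}$. There are $r$ and $\eta>0$, independent of the alphabets, such that no instance of value at most $\eta$ admits maps $F_q:\mathbb T^{\Sigma_q}\to W$, one for each question, with all of the following properties.*

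*(F1) $F_q$ is $\Lambda$-Lipschitz.*

*(F2) $F_{q_j}(X\circ\pi_{jj'})=F_{q_{j'}}(X)$ for every chain and all $j\le j'$.*

*(F3) $F_q(X+1/M)=TF_q(X)$, where $1/M$ is added to every coordinate.*

*(F4) $\|F_q(X)\|\ge1/2$ for all $X$.*

*Proof.* Put
$$s=n_0+1,\qquad Q=8s\Lambda,\qquad\gamma=\frac1{16(Q+1)^sM^{2s}}.$$
Apply the junta theorem to each of $n_0$ components. This gives $D_0\ge1$ such that every $s\Lambda$-Lipschitz map from a cube to $\mathbb R^{n_0}$ is within mean distance $\gamma$ of a map depending on at most $D_0$ coordinates. For every such Lipschitz map, fix one such set of coordinates once and for all.

Put $D=D_0Q^s$, take $r$ from Lemma 3, and let $\eta=1/(2\cdot4^rD^2)$. Suppose the maps $F_q$ exist for an instance of value at most $\eta$.

*Lists.* Consider a chain. For $t\in[0,1]^r$ and independent uniform vectors $\theta_j\in[0,1]^{\Sigma_j}$, put
$$X_t(\theta)=\sum_jt_j\,\theta_j\circ\pi_{1j}\pmod 1,\qquad f_t(\theta)=F_{q_1}(X_t(\theta)).$$
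Call $t$ a *grid vector* if its entries are multiples of $1/Q$, its largest entry is 1, and its support $I$ has at most $s$ elements.

For a grid vector, regard $f_t$ as a function of $(\theta_j)_{j\in I}$. It is $s\Lambda$-Lipschitz. Let $J_t$ be its fixed set of coordinates. These are pairs $(j,b)$ with $j\in I$ and $b\in\Sigma_j$. Define
$$A_I=\{\pi_{jr}(b):(j,b)\in J_t\text{ for some grid vector }t\text{ with support }I\}\subset\Sigma_r .$$
Then $|A_I|\le D$. By (F2), the function $f_t$, and hence $J_t$, is determined by $t$, the question $q_{\min I}$, and the maps $\pi_{\min I,j}$ for $j\in I$.

*Disjointness.* Choose the edges of the chain independently and uniformly. Let $I<I'$ and $x=\max I$, and fix all edges except $e_x=(u,v)$.

The sets $J_t$ for support $I$ depend on $e_x$ only through $u$. The $x$-th coordinates of their labels form a list $\ell(u)\subset\Sigma$ of size at most $D$. Likewise, the sets $J_t$ for support $I'$ depend on $e_x$ only through $v$, and they give a list $\ell'(v)\subset\Sigma'$ of size at most $D$.

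If $A_I$ meets $A_{I'}$, then comparing $x$-th coordinates shows that $\pi_{e_x}(\ell(u))$ meets $\ell'(v)$. Labeling every vertex at random from its list shows that this has probability at most $D^2\eta$. There are at most $4^r$ pairs $(I,I')$. So some chain satisfies $A_I\cap A_{I'}=\emptyset$ for all $I<I'$.

Fix this chain, take $H$ and $\kappa$ from Lemma 3, and extend $\kappa$ arbitrarily to a map $\Sigma_r\to H$.

*Independent rotations.* From now on $t$ is supported in $H$ and has largest entry 1. For $z\in\mathbb Z_M^H$ put
$$Y_z(a)=z_{\kappa(\pi_{1r}(a))}/M\quad(a\in\Sigma_1),\qquad G(t,z)=F_{q_1}(X_t(\theta)+Y_z).$$
By (F3), adding 1 to all entries of $z$ applies $T$ to $G(t,z)$.

Let $t$ be a grid vector with support $I$, and choose $j$ with $t_j=1$. Obtain $\theta^z$ from $\theta$ by adding $z_{\kappa(\pi_{jr}(b))}/M$ modulo 1 to $\theta_j(b)$, for every $b\in\Sigma_j$. Then $\theta^z$ is uniformly distributed and $G(t,z)=f_t(\theta^z)$.

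If $z$ and $z'$ agree on $I$, then $\theta^z$ and $\theta^{z'}$ agree on $J_t$, by the property of $\kappa$. Consequently
$$\mathbb E_\theta\|G(t,z)-G(t,z')\|\le2\gamma .$$
There are at most $(Q+1)^sM^{2s}$ such triples $(t,z,z')$. We can therefore fix $\theta$ such that, for all of them,
$$\|G(t,z)-G(t,z')\|\le1/8.\tag{3}$$

*An equivariant map.* Identify $(t,z)$ with $(t,z')$ whenever $z$ and $z'$ agree on the support of $t$. The resulting space is the join of $s$ copies of $\mathbb Z_M$. On it define
$$\widetilde G(t,z)=\mathbb E\,G(t,Z).$$
Here the $Z_j$ are independent, and $Z_j$ is set to $z_j$ with probability $\min\{1,Qt_j\}$ and is drawn uniformly otherwise. The map $\widetilde G$ is well defined, continuous and equivariant.

Let $t'$ be the grid vector obtained by rounding $t$ down. Then $Z$ agrees with $z$ on the support of $t'$. By (F1) and (3),
$$\|\widetilde G(t,z)-G(t',z)\|\le s\Lambda/Q+1/8=1/4 .$$
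By (F4), $\widetilde G$ has no zero. Normalizing it gives an equivariant map to the Euclidean unit sphere of $W$, whose dimension is at most $s-2$.

The action on this sphere is free. Indeed, since $M$ is prime, a vector fixed by a nontrivial group element is fixed by $T$, and the only such vector in $W$ is 0. This contradicts Dold's theorem. ∎

### 4.4 The Reduction

*Proof of Theorem 2.* Take $L$, $M$, $N$ from Lemma 2. Let $n_0=k2^N$, and index the coordinates of $\mathbb R^{n_0}$ by the pairs $(i,B)$ with $i\in[k]$ and $B\subset\mathbb Z_N$. Put $(Tw)_{i,B}=w_{i,B-(L+1)}$ and $\Lambda=6N$. Take $r$ and $\eta$ from Lemma 4, and start from Label Cover with this $\eta$.

*Construction.* An *event* is a pair $(q,A)$ with $A\subset\Sigma_q$. Let $\preceq$ be the smallest preorder on events such that

- $(q,A)\preceq(q,A')$ whenever $A\subset A'$;
- for every chain and all $j\le j'$, each of $(q_{j'},A)$ and $(q_j,\pi_{jj'}^{-1}(A))$ precedes the other.

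Call sets $A^1,\dots,A^{h_i}\subset\Sigma_q$ an *$i$-pattern* if $\{l:a\in A^l\}\in\Delta_i$ for all $a\in\Sigma_q$.

Let $V$ consist of all pairs $(q,\chi)$ with $\chi:\Sigma_q\to[k]$. A tuple $((q^l,\chi^l))_{l\in[h_i]}$ belongs to $E_i$ if some question $q$ has an $i$-pattern $A^1,\dots,A^{h_i}$ with
$$(q^l,(\chi^l)^{-1}(i))\preceq(q,A^l)\qquad\text{for all }l.$$
Since $r$, the $h_i$ and the alphabets are fixed, the instance is constructed in polynomial time.

*Value 1.* A labeling satisfying all edges gives a label $a_q$ to every question, consistently along all chains. Call $(q,A)$ true if $a_q\in A$. Truth passes upwards along $\preceq$.

Put $(q,\chi)$ into the part $V_{\chi(a_q)}$. For a tuple of $E_i$ as above, the positions of its entries in $V_i$ form a subset of the face $\{l:a_q\in A^l\}$. So the partition is strong.

*Value at most $\eta$.* Suppose $V_1,\dots,V_k$ is a weak partition. Define up-families
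$$\mathcal F_i(q)=\{A\subset\Sigma_q:(q',\chi^{-1}(i))\preceq(q,A)\text{ for some }(q',\chi)\in V_i\}.$$
They have three properties.

(i) Along every chain, $A\in\mathcal F_i(q_{j'})$ if and only if $\pi_{jj'}^{-1}(A)\in\mathcal F_i(q_j)$. This follows from the definition of $\preceq$.

(ii) If $A_1,\dots,A_k$ cover $\Sigma_q$, then $A_i\in\mathcal F_i(q)$ for some $i$. To see this, choose $\chi$ with $a\in A_{\chi(a)}$ for all $a$, and take the part containing $(q,\chi)$.

(iii) No $i$-pattern consists of members of $\mathcal F_i(q)$, because the partition is weak. In particular, $\emptyset\notin\mathcal F_i(q)$.

For $B\subset\mathbb Z_N$, let $\widehat B\subset\mathbb T$ be the union of the closed arcs $[x/N,(x+1)/N]$ with $x\in B$. Put
$$\Phi_B(y)=\max\{0,1-3N\operatorname{dist}(y,\widehat B)\},\qquad\Phi_\emptyset=0 .$$
Define $g_q:\mathbb T^{\Sigma_q}\to[0,1]^{n_0}$ by
$$g_q(X)_{i,B}=\max_{A\in\mathcal F_i(q)}\ \min_{a\in A}\Phi_B(X(a)),$$
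where the maximum over an empty family is 0.

This map is $3N$-Lipschitz, is increasing in $B$, and satisfies (F3). For $\beta>0$, its $(i,B)$ coordinate is at least $\beta$ exactly when $\{a:\Phi_B(X(a))\ge\beta\}\in\mathcal F_i(q)$. By (i), it also satisfies (F2). Hence the maps
$$F_q=g_q-\bar g_q,\qquad\text{where }\bar g_q=\frac1M\sum_{z=0}^{M-1}T^zg_q,$$
take values in $W$ and satisfy (F1)–(F3). By Lemma 4 there are $q$ and $X$ with
$$\|g_q(X)-\bar g_q(X)\|<1/2.\tag{4}$$
Put $\mathcal G_i=\{B:\bar g_q(X)_{i,B}>1/2\}$. These are up-families satisfying (G0).

If $B_1,\dots,B_k$ cover $\mathbb Z_N$, then the sets $X^{-1}(\widehat B_i)$ cover $\Sigma_q$. By (ii), $g_q(X)_{i,B_i}=1$ for some $i$, and (4) gives $B_i\in\mathcal G_i$. This is (G1).

Finally, suppose $B^1,\dots,B^{h_i}\in\mathcal G_i$ violate (G2). By (4), $g_q(X)_{i,B^l}>0$. Therefore
$$A^l:=\{a:\Phi_{B^l}(X(a))>0\}\in\mathcal F_i(q).$$
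A point of $\mathbb T$ has distance less than $1/(3N)$ from at most two of the arcs, and these are consecutive. Thus the $A^l$ form an $i$-pattern, contrary to (iii).

So (G0)–(G2) all hold, which contradicts Lemma 2. ∎

### 4.5 From Colorings to Containers

*Proof of Theorem 1b).* Choose $K_i\in\mathcal C_i$ and sets $S_i=\{s^i_1,\dots,s^i_{h_i}\}$ with $R(S_i,K_i)>\alpha$, such that the depths of the complexes $\Delta_i=\Delta(S_i,K_i)$ sum to more than 1. Regard $\Delta_i$ as a complex on $[h_i]$.

Shrink each $S_i$ slightly and then perturb it to rational points. This preserves $R(S_i,K_i)>\alpha$, and every face of $\Delta_i$ together with 0 still has radius at most 1. Replacing the $K_i$ by suitable powers and padding the points with zeros, we may assume a common dimension $d$. Fix an integer $\beta$ with $S_{i'}\subset\beta K_i$ for all $i,i'$.

Take an instance from Theorem 2. We may assume that the entries of each tuple are distinct. To achieve this, put $h=\max_ih_i$, replace each vertex by $kh$ copies, and replace each tuple by all corresponding tuples of distinct copies. A strong partition lifts to the copies. Conversely, a weak partition of the copies yields a weak partition of $V$ if each vertex is assigned to a part containing at least $h$ of its copies.

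Use one block $\mathbb R^d$ of coordinates for every pair $(i,e)$ with $e\in E_i$. For $v\in V$ define a point $p_v$. In block $(i,e)$ it equals $s^i_l$ if $v$ is the $l$-th entry of $e$, and it equals 0 if $v$ does not occur in $e$. Let $P=\{p_v:v\in V\}$. Let $C_i\in\mathcal C_i$ be the product with factor $K_i$ in the blocks $(i,e)$ and factor $\beta K_i$ in all other blocks.

Consider a strong partition. In a block $(i,e)$, the points of $V_i$ project into a face of $\Delta_i$ together with 0. In all other blocks they project into $\beta K_i$. By (1), $R(P,C_1,\dots,C_k)\le1$.

If there is no weak partition, then in every partition some $V_i$ contains all entries of some $e\in E_i$. The projection of its points to block $(i,e)$ contains $S_i$. Hence $R(P,C_1,\dots,C_k)>\alpha$. ∎

## 5 Thresholds for Particular Container Shapes

By Lemma 1c), profiles can be computed on the factors. Theorem 1 thus turns questions about algorithms in unbounded dimension into geometric inequalities for the factors.

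**Parallelotopes and Symmetric Containers.** The exactly solvable case found in [11] turns out to be the only one among product families.

**Corollary 1.** *For product families and $k\ge2$, one has $\alpha^*=1$ if and only if $k=2$ and all containers are parallelotopes. In every other case there is no polynomial-time approximation scheme, unless P = NP. If $k\ge3$ and all containers are centrally symmetric, then $\alpha^*=2$.*

*Proof.* For $k\ge3$, Lemma 1a) gives $\alpha^*\ge2$. A set of positive depth lies in $C-C$, so for symmetric $C$ its radius is at most 2. This proves the last claim.

Let $k=2$. Parallelotopes are exactly the containers of Helly number 2 (see [5], [11, Sect. 5.1]). For them, Lemma 1b) gives $\alpha^*=1$.

For any other container $C$ there is a set $S$ of $h\ge3$ points whose proper subsets all have radius at most some $\rho'<\rho=R(S,C)$. Move the centroid of $S$ to 0. For $s\in S$,
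$$(S\setminus\{s\})\cup\{0\}\subset\tfrac1h\operatorname{conv}S+\big(1-\tfrac1h\big)\operatorname{conv}(S\setminus\{s\}).$$
The left-hand side therefore has radius at most $\rho''=\rho/h+(1-1/h)\rho'<\rho$. So $S/\rho''$ has radius above 1 and depth at least $1-1/h\ge2/3$. The profile of the other family is at least $1/2$ on $[1,2)$. Hence $\alpha^*>1$. ∎

**Triangles.** For two products of triangles, the inequality in [11, Lemma 2], applied factor by factor, guarantees the ratio 2 for diameter partitioning. Algorithm 1 improves on this.

**Corollary 2.** *If every $\mathcal C_i$ is the family of products of rational triangles, then $\alpha^*=3/2$ for $k=2$, $\alpha^*=2$ for $k=3$, and $\alpha^*=3$ for $k\ge4$.*

*Proof.* Up to translation, a triangle is $K=\{x:f_j(x)\le1/3,\ j=1,2,3\}$, with linear forms summing to zero. Then $R(S,K)=\sum_j\max_Sf_j$.

Choose $s_j\in S$ maximizing $f_j$ and put $q_j=\max\{0,f_j(s_j)\}$, so that $R(S,K)\le q_1+q_2+q_3$. A face can contain the points $s_j$, $j\in J$, only if $\sum_{j\in J}q_j\le1$. Let $\tau$ be the depth of $\Delta(S,K)$.

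- If $\tau>0$, every $q_j$ is at most 1, so $R(S,K)\le3$.
- If $\tau>1/3$, in addition some two of the $q_j$ sum to at most 1, so $R(S,K)\le2$.
- If $\tau>1/2$, any two of them sum to at most 1, so $R(S,K)\le3/2$.
- If $\tau>2/3$, all three sum to at most 1, so $R(S,K)\le1$.

Conversely, for $q>0$ take the three points at which one form equals $q$ and the other two equal $-q/2$. They have radius $3q$. Their depth is $2/3$ for $q=1/2$ and $1/3$ for $q=1$.

Together with Lemma 1a), this shows that the profile takes the values $2/3$, $1/2$, $1/3$, $0$ on the intervals $[1,3/2)$, $[3/2,2)$, $[2,3)$, $[3,\infty)$. The thresholds follow. ∎

**Ellipsoids.** For two products of $d$-dimensional ellipsoids, diameter partitioning guarantees Jung's constant $\sqrt{2d/(d+1)}$, which tends to $\sqrt2$. The following inequality gives a better factor for every $d\ge3$.

**Lemma 5.** *Let $\mathbb B^d$ be the Euclidean unit ball. If $\tau(\Delta(S,\mathbb B^d))>1/2$, then $R(S,\mathbb B^d)\le\sqrt{3/2}$. If moreover $d\le3$, then $R(S,\mathbb B^d)\le2/\sqrt3$.*

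*Proof.* We may assume $R(S,\mathbb B^d)>1$. Translate and rescale so that the smallest ball containing $S$ is $\mathbb B^d$. The faces now have radius at most $\rho<1$, where $1/\rho$ is the original radius of $S$.

There is a set $S_0\subset S$ of at most $d+1$ unit vectors carrying a positive probability vector $w$ with barycenter 0. Since the depth exceeds $1/2$, any two points lie in a common face. Hence
$$\langle x,y\rangle\ge1-2\rho^2\qquad(x,y\in S_0).\tag{5}$$
By (2) there is a face $A\subset S_0$ with $w(A)>1/2$, and $A\ne S_0$ because $\rho<1$. Let $a$ and $b$ be the $w$-barycenters of $A$ and $S_0\setminus A$.

The variance of $w$ conditioned on $A$ is $1-|a|^2$, and it is at most $\rho^2$. Also $b=-\nu a$ with $\nu>1$. Averaging (5) over $x\in A$ and $y\in S_0\setminus A$ gives
$$1-2\rho^2\le\langle a,b\rangle\le-|a|^2\le\rho^2-1 .$$
Thus $\rho^2\ge2/3$.

If $d\le3$, then $|S_0|\le4$. Using uniform weights in (2), we may instead choose $A$ to omit exactly one point of $S_0$. Then $|b|=1$, and
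$$1-2\rho^2\le\langle a,b\rangle=-|a|\le-\sqrt{1-\rho^2}.$$
This yields $\rho^2\ge3/4$. ∎

**Corollary 3.** *Let $k=2$, fix $d\ge2$, and let both families consist of the products of rational ellipsoids of dimension at most $d$. Then $2/\sqrt3\le\alpha^*\le\sqrt{3/2}$. For $d\in\{2,3\}$ one has $\alpha^*=2/\sqrt3$.*

*Proof.* The upper bounds follow from Lemmas 1c) and 5. For the lower bound, take the vertices of an equilateral triangle with side length 2 and center 0. They have radius $2/\sqrt3$. Any two of them lie in a unit disk containing 0, so their depth is $2/3$. ∎

In particular, unless P = NP, diameter partitioning has the best possible guarantee for two products of ellipses, but not for two products of three-dimensional ellipsoids. We have not determined the numerical value of $\alpha^*$ in Corollary 3 for $d\ge4$.

## References

1. Arora, S., Lund, C., Motwani, R., Sudan, M., Szegedy, M.: Proof verification and the hardness of approximation problems. J. ACM 45(3), 501–555 (1998)
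2. Austin, T.: On the failure of concentration for the $\ell^\infty$-ball. Israel J. Math. 211, 221–238 (2016)
3. Austrin, P., Guruswami, V., Håstad, J.: (2+ε)-Sat is NP-hard. SIAM J. Comput. 46(5), 1554–1573 (2017)
4. Bădoiu, M., Har-Peled, S., Indyk, P.: Approximate clustering via core-sets. In: Proc. 34th Annu. ACM Symp. Theor. Comput., pp. 250–257 (2002)
5. Boltyanski, V., Martini, H., Soltan, P.S.: Excursions into Combinatorial Geometry. Springer, Heidelberg (1997)
6. Bourgain, J., Kahn, J., Kalai, G., Katznelson, Y., Linial, N.: The influence of variables in product spaces. Israel J. Math. 77, 55–64 (1992)
7. Brakensiek, J., Guruswami, V.: Promise constraint satisfaction: algebraic structure and a symmetric Boolean dichotomy. SIAM J. Comput. 50(6), 1663–1700 (2021)
8. Brakensiek, J., Guruswami, V., Sandeep, S.: Conditional dichotomy of Boolean ordered promise CSPs. TheoretiCS 2 (2023)
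9. Brandenberg, R., König, S.: No dimension-independent core-sets for containment under homothetics. Discrete Comput. Geom. 49, 3–21 (2013)
10. Brandenberg, R., König, S.: Sharpening geometric inequalities using computable symmetry measures. Mathematika 61 (2015); arXiv:1310.4368
11. Brandenberg, R., Roth, L.: New algorithms for k-center and extensions. In: COCOA 2008. LNCS, vol. 5165, pp. 64–78. Springer, Heidelberg (2008)
12. Dinur, I., Guruswami, V., Khot, S., Regev, O.: A new multilayered PCP and the hardness of hypergraph vertex cover. SIAM J. Comput. 34(5), 1129–1146 (2005)
13. Dold, A.: Simple proofs of some Borsuk–Ulam results. Contemp. Math. 19, 65–69 (1983)
14. Friedgut, E., Kalai, G.: Every monotone graph property has a sharp threshold. Proc. Amer. Math. Soc. 124, 2993–3002 (1996)
15. Krokhin, A., Opršal, J., Wrochna, M., Živný, S.: Topology and adjunction in promise constraint satisfaction. SIAM J. Comput. 52(1), 38–79 (2023)
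16. Matoušek, J.: Using the Borsuk–Ulam Theorem. Springer, Heidelberg (2003)
17. Megiddo, N.: On the complexity of some geometric problems in unbounded dimension. J. Symb. Comput. 10(3/4), 327–334 (1990)
18. OpenAI: Hardness of finding large independent sets in three-colorable graphs. Preprint, github.com/openai/math (2026)
19. Raz, R.: A parallel repetition theorem. SIAM J. Comput. 27(3), 763–803 (1998)
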